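\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Adversarial classification and label-blind noise]{A sharp dimension-free equivalence between adversarial multiclass classification and label-blind noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adversarial learning, Multiclass classification, Generalized barycenter problem, Random noise, Steiner point, Markov type}

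\begin{document}

\begin{abstract}
An optimal attack in multiclass classification transports each class by a different plan, so it reads the label of the point that it moves. We prove that it can be replaced by noise that never reads the label. If $R^*(\veps)$ is the optimal adversarial risk and $R^\circ(\veps)$ is the largest Bayes risk produced by label-blind noise of size $\veps$, then
\[
R^\circ(\veps)\le R^*(\veps)\le (1+1/N)\,R^\circ(N\veps)
\]
for every integer $N\ge1$, whatever the dimension, the metric, the data distribution and the number of classes. The constant is optimal for every $N$. Against a given continuous classifier, the bound is achieved by an explicit attack that uses neither labels nor the data distribution. We extend the equivalence to penalized transport costs. For other losses we find the factor in the budget that the label is worth: for the top-$k$ loss and $\ell^p$ attacks it has order $k^{1/p}$ if $p\le2$, $\sqrt k$ if $2\le p<\infty$, and $k$ if $p=\infty$.
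\end{abstract}

\maketitle

\section{Introduction}

This paper compares two ways of corrupting a classification problem: by an adversary and by noise. Let $\mu$ be the law of a pair $(X,Y)$, with $X$ in a metric space $\X$ and $Y\in[K]:=\{1,\dots,K\}$, and let $\mu_i$ be the part of the law of $X$ that carries the label $i$. The optimal adversarial risk with budget $\veps$ is
\begin{equation}\label{eq:intro}
R^*(\veps):=\inf_f\ \sup\big\{R(f,\widetilde\mu)\ :\ W_\infty(\mu_i,\widetilde\mu_i)\le\veps\text{ for all }i\big\},
\end{equation}
where $f$ ranges over all probabilistic classifiers and $R$ is the probability of error. Garc\'ia Trillos, Jacobs and Kim \cite{GJK} identified \eqref{eq:intro} with a multimarginal transport problem and with a \textit{generalized barycenter problem}. In the language of Markov kernels, the latter reads
\begin{equation}\label{eq:barycenter}
1-R^*(\veps)=\min\big\{\lambda(\X)\ :\ \lambda\ge\mu_iQ_i\text{ for all }i\big\},
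\end{equation}
where $\lambda$ is a positive measure and $Q_1,\dots,Q_K$ move points by at most $\veps$.

By \eqref{eq:barycenter}, an optimal adversary has no need to see the classifier. What still separates such an adversary from a source of noise is the index in $Q_i$. A sensor, a quantizer or a communication channel acts on $X$ alone. The adversary acts on $(X,Y)$, and may send two identical inputs in opposite directions because their labels differ. Let $R^\circ(\veps)$ be the risk obtained from \eqref{eq:barycenter} under the constraint $Q_1=\dots=Q_K$. It is the largest Bayes risk that \textit{label-blind noise} of size $\veps$ can produce. We ask how much of the adversarial risk is explained by noise.

Our main result is that
\begin{equation}\label{eq:introMain}
R^\circ(\veps)\ \le\ R^*(\veps)\ \le\ \Big(1+\frac1N\Big)R^\circ(N\veps),\qquad N=1,2,\dots
\end{equation}
There is no assumption on $\mu$, nothing depends on $K$ or on the dimension, and the constant is attained for each $N$. The error is relative, so \eqref{eq:introMain} remains informative when the risks are very small. Thus the $K$ transport plans of the generalized barycenter problem can be replaced by a single one.

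We obtain \eqref{eq:introMain} from a pointwise inequality. Given a continuous classifier $f$, draw a random linear function of its output and optimize this function over a ball of random radius around the input. This attack knows nothing about $\mu$ or $Y$. We show that the error it causes, multiplied by $1+1/N$, bounds the worst-case error of an explicit smoothing of $f$, at every point and for every label.

The equivalence also bears on the last question raised in \cite{GJK}, which concerns the geometric content of the curve $\veps\mapsto R^*(\veps)$, called there the adversarial signature. For nonatomic data, we show that the signature agrees, in the sense of \eqref{eq:introMain}, with the error of a plurality vote in the worst partition of $\X$ into cells of radius $\veps$.

The absence of $K$ from \eqref{eq:introMain} is not shared by all losses. For any bounded loss we show that a given attack can be imitated by a label-blind random walk. We then determine how far the noise has to travel in each $\ell^p$ norm. In the Euclidean norm and for the worst loss, the factor has order $\sqrt K$ and again does not depend on the dimension.

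The transport theory of adversarial risk began with the binary case \cite{BCM,PJ,FNW}. The multiclass theory of \cite{GJK} has since been developed in the directions of existence \cite{GJK2}, computation \cite{Dai,GJKW}, general losses \cite{GG} and statistical inference \cite{KK}. In these works the adversary sees the label. Comparisons between adversarial and random perturbations have mostly concerned noise with a fixed distribution, such as Gaussian noise \cite{FMF,FGCC,CRK}. Such noise has to be larger than the attack by a power of the dimension; see in particular \cite{BDMZ}. Our noise is adapted either to the data or to the classifier, and this removes the dimension.

Attacks that avoid the true label are common in practice \cite{KGB,MMKI,TRADES}. The closest earlier estimate known to us is the decomposition in \cite{TRADES} of the robust error of a hard classifier into a natural error and a boundary error. It shows that withholding the label costs at most a factor $2$ against that classifier, which corresponds to $N=1$. Mechanisms that do or do not observe a hidden attribute have also been compared in information-theoretic privacy \cite{BWI}.

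Several of our tools come from elsewhere. Averaging the maximizer of a random linear function is the idea behind the Steiner point \cite{PY}, its functional version \cite{Sellke}, and the perturbed leader algorithm \cite{KV}. Random directions in the output space were used to diversify attacks in \cite{TSE}. For two classes, the factor $1+1/N$ is that of the augmenting path estimate of Hopcroft and Karp \cite{HK}. Our random walk is a two-block Gibbs sampler, and its displacement is bounded by the method of Markov type \cite{Ball,NPSS}. The Euclidean smoothing in section \ref{sec:Euclid} is modeled on the regularization of Lasry and Lions \cite{LL}. The main new step is an interlacing of Steiner points of positive and negative radii, whose sum telescopes for any number of classes.

\subsection{Outline of paper}
Section \ref{sec:Prelim} fixes the model and states the results. Section \ref{sec:Steiner} proves the pointwise inequality, and section \ref{sec:Proof} deduces \eqref{eq:introMain} and its consequences. Section \ref{sec:Losses} treats other losses. The examples in section \ref{sec:Examples} prove the claims of optimality. Section \ref{sec:Conclusions} lists some open problems.

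\section{Preliminaries}\label{sec:Prelim}

Let $(\X,d)$ be a metric space whose closed balls $\overline B(x,r)$ are compact, and let $\mu$ be a Borel probability measure on $\X\times[K]$. We put $\mu_i:=\mu(\cdot\times\{i\})$ and $m:=\sum_i\mu_i$. We fix Borel densities $\eta_i=d\mu_i/dm$ such that $\eta=(\eta_1,\dots,\eta_K)$ takes values in the probability simplex $\Delta_K$.

\begin{assumption}\label{as:cost}
The cost has the form $c(x,x')=\varphi(d(x,x'))$, where $\varphi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, not identically zero, and satisfies $\varphi(0)=0$.
\end{assumption}

Such a function $\varphi$ is nondecreasing and tends to infinity.

\begin{example}
The cost $c_\veps$, equal to $0$ if $d(x,x')\le\veps$ and to $\infty$ otherwise, gives problem \eqref{eq:intro}. The costs $d^p/\tau$ with $p\ge1$ are also admissible. So are those with $0<p<1$, once $d$ is replaced by the metric $d^p$.
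\end{example}

We describe a \textit{loss} by a nonempty compact convex set $\U\subset[0,1]^K$, whose element $u$ is a prediction that loses $1-u_i$ on the label $i$. A \textit{classifier} is a Borel map $f:\X\to\U$. Its risk under a distribution $\nu=(\nu_1,\dots,\nu_K)$ and the Bayes risk of $\nu$ are
\[
R(f,\nu):=\sum_{i\in[K]}\int(1-f_i)\,d\nu_i,\qquad R(\nu):=\inf_fR(f,\nu).
\]
For $k\ge1$, we say that the loss has \textit{size at most $k$} if $\sum_iu_i\le k$ on $\U$. In that case the Euclidean norm satisfies $|u|^2\le k$ on $\U$.

\begin{example}
The $0$-$1$ loss is $\U=\Delta_K$ and has size $1$. The top-$k$ loss, for which the learner outputs a random list of $k$ labels, is $\U=\{u\in[0,1]^K:\sum_iu_i=k\}$. Any loss $\ell(a,i)\in[0,1]$ with randomized actions $a$ is represented by the closed convex hull of the vectors $1-\ell(a,\cdot)$, and has size at most $K$.
\end{example}

An \textit{attack} is a tuple of Markov kernels $Q_1,\dots,Q_K$ on $\X$. It produces the measures $\widetilde\mu_i=\mu_iQ_i$. The adversarial problem of \cite{GJK} is
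\[
R^*(c):=\inf_f\sup_{Q_1,\dots,Q_K}\Big\{R(f,\widetilde\mu)-\sum_{i\in[K]}\iint c(x,z)\,Q_i(x,dz)\,d\mu_i(x)\Big\}.
\]

\subsection{The label-blind problem}
A \textit{noise} is a single Markov kernel $Q$ on $\X$. It produces $\mu Q:=(\mu_1Q,\dots,\mu_KQ)$, and its output is conditionally independent of $Y$ given $X$. We define
\[
C_c(Q):=\iint c(x,z)\,Q(x,dz)\,dm(x),\qquad
R^\circ(c):=\sup_Q\big\{R(\mu Q)-C_c(Q)\big\}.
\]
Every noise is an attack, so $R^\circ(c)\le R^*(c)$. For $c=c_r$ we write $R^*(r)$ and $R^\circ(r)$. An attack or a noise has \textit{range $r$} if it almost surely moves $X$ by at most $r$.

If $f$ is a classifier and $M$ is a kernel, then $Mf:=\int f(z)M(\cdot,dz)$ is a classifier by the convexity of $\U$. Hence
\begin{equation}\label{eq:garbling}
R(f,\nu M)=R(Mf,\nu),\qquad R(\nu M)\ge R(\nu).
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:Main}
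Consider the $0$-$1$ loss, and let $N\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every $\mu$ and every $\veps>0$,
\[
R^\circ(\veps)\le R^*(\veps)\le\Big(1+\frac1N\Big)R^\circ(N\veps).
\]
\item[(ii)] For every $K\ge2$ and $\veps>0$ there is a distribution on $\R\times[K]$ with $R^*(\veps)=(1+\frac1N)R^\circ(r)>0$ for all $0<r<(N+1)\veps$.
\item[(iii)] If $c=\varphi(d)$ satisfies \textbf{Assumption} \ref{as:cost} and $c':=\varphi(d/(10N))$, then for every $\mu$,
\[
R^\circ(c)\le R^*(c)\le\Big(1+\frac2N\Big)R^\circ(c').
\]
\end{enumerate}
\end{theorem}

By (i) and (ii), the largest possible value of $R^*(\veps)/R^\circ(r)$ is exactly $1+1/\lfloor r/\veps\rfloor$ for all $r\ge\veps$.

The optimal noise depends on $\mu$ but not on the classifier. The next theorem makes the opposite trade. Let
\[
I_N:=\{-N,-N+2,\dots,N-2,N\},
\]
a set of $N+1$ integers. For a continuous classifier $f$, define a noise $Q_f$ as follows. Draw $\theta\in[0,1]^K$ and $s\in I_N$ uniformly and independently. Move $x$ to a point of $\overline B(x,|s|\veps)$ at which $\ip\theta f$ is maximal if $s\ge0$, and minimal if $s<0$. Ties are broken in any Borel way.

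\begin{theorem}\label{thm:Pointwise}
For every continuous $f:\X\to\Delta_K$ there is a classifier $g:\X\to\Delta_K$, given by \eqref{eq:g} below, such that
\[
\sup_{x'\in\overline B(x,\veps)}\big(1-g_i(x')\big)\le\Big(1+\frac1N\Big)\int\big(1-f_i(z)\big)\,Q_f(x,dz)
\]
for all $x\in\X$ and $i\in[K]$. In particular, $R(f,\mu Q_f)\ge\frac N{N+1}R^*(\veps)$ for all distributions $\mu$ simultaneously.
\end{theorem}

To state the geometric consequences, let
\[
R^{\mathrm{part}}(r):=\sup_{\mathcal E}\sum_{E\in\mathcal E}\Big(m(E)-\max_{i\in[K]}\mu_i(E)\Big),
\]
where $\mathcal E$ ranges over the countable Borel partitions of $\X$ each of whose cells lies in a closed ball of radius $r$. The sum is the error of a plurality vote in the cells.

\begin{corollary}\label{cor:Geometry}
Consider the $0$-$1$ loss.
\begin{enumerate}
\item[(i)] There is a noise $Q$ of range $2N\veps$ whose input and output form an exchangeable pair, and for which $R^*(\veps)\le(1+\frac1N)R(\mu Q)$.
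\item[(ii)] If $m$ has no atoms, then $R^{\mathrm{part}}(\veps)\le R^*(\veps)\le(1+\frac1N)R^{\mathrm{part}}(r)$ for every $r>N\veps$.
\end{enumerate}
\end{corollary}

The noise in (i) preserves the law of $X$, so it cannot be detected from unlabeled samples.

\begin{remark}
If $Y$ is a function of $X$, a noise that depends on $\mu$ can recompute the label, and $R^\circ=R^*$. \textbf{Theorem} \ref{thm:Main} is therefore a statement about overlapping classes. \textbf{Theorem} \ref{thm:Pointwise} has content in both cases, since $Q_f$ has no access to $\mu$.
\end{remark}

\subsection{Other losses}
Fix an attack $Q_1,\dots,Q_K$, and let $\widetilde X\sim Q_Y(X,\cdot)$ be the attacked input. The conditional law of $\widetilde X$ given $X=x$ is
\[
S(x,\cdot):=\sum_{i\in[K]}\eta_i(x)\,Q_i(x,\cdot).
\]
In words, $S$ runs the attack with a label guessed from the posterior. Let $S^\dagger$ be the conditional law of $X$ given $\widetilde X$. Starting from $Z_0=X$, apply $S,S^\dagger,S,\dots$ in turn, with fresh randomness, to obtain $Z_1,Z_2,Z_3,\dots$. The law of $Z_n$ given $X$ is a noise, which we denote by $Q^{(n)}$.

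For $1\le p\le\infty$ we put
\[
q=q(p):=\begin{cases}p&\text{if }1\le p\le2,\\ 2&\text{if }2\le p<\infty,\\ 1&\text{if }p=\infty.\end{cases}
\]

\begin{theorem}\label{thm:Walk}
Let $n$ be odd. For every loss of size at most $k$,
\[
R(\mu Q^{(n)})\ge R(\widetilde\mu)-\sqrt{k/n}.
\]
If $\X=(\R^D,\|\cdot\|_p)$ with $p<\infty$, and the attack has range $\veps$, then
\[
\E\|Z_n-X\|_p^q\le pn\,(5\veps)^q.
\]
\end{theorem}

For an integer $k\ge1$ and a real $\alpha\ge1$, let $\Gamma_p(k,\alpha)$ be the supremum of $R^*(\veps)-R^\circ(\alpha\veps)$ over all $D$, $K$ and $\veps$, all losses of size at most $k$, and all distributions on $(\R^D,\|\cdot\|_p)\times[K]$.

\begin{theorem}\label{thm:Rates}
The following bounds hold.
\begin{enumerate}
\item[(i)] For $1\le p\le\infty$ we have $\Gamma_p(k,\alpha)\ge\min\{\frac1{12},\frac{k^{1/q}}{72\alpha}\}$. This gap already occurs for the top-$k$ loss with $K=2k$.
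\item[(ii)] For $p\in\{1,2,\infty\}$ we have $\Gamma_p(k,\alpha)\le3k^{1/q}/\alpha$.
\item[(iii)] For $p<\infty$ and $0<\delta<1$ we have $\Gamma_p(k,\alpha)\le\delta$ whenever $\alpha\ge5(12pk/\delta^3)^{1/q}$.
\end{enumerate}
\end{theorem}

Thus, for each $p$ and each fixed error below $1/12$, the factor by which the budget of the noise must be enlarged has order $k^{1/q}$. For $p\in\{1,2,\infty\}$, the gap is determined up to an absolute constant in both $k$ and $\alpha$.

We will use the following case of the selection theorem of Brown and Purves \cite[Corollary 1]{BP}. Let $\Omega$ be a Polish space and $F:\Omega\times\X\to(-\infty,\infty]$ a Borel function. If each $F(\omega,\cdot)$ is lower semicontinuous and attains a finite minimum, then a minimizer can be chosen as a Borel function of $\omega$. The theorem applies because $\X$ is $\sigma$-compact.

\section{Random linear objectives}\label{sec:Steiner}

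In this section $c$ satisfies \textbf{Assumption} \ref{as:cost}, the loss has size at most $k$, and $f:\X\to\U$ is continuous. No data distribution is involved.

For an integer $s\ge1$, put $c^{(s)}(x,z):=s\,\varphi(d(x,z)/s)$. Let $c^{(0)}(x,z)$ be $0$ if $z=x$ and $\infty$ otherwise. Then
\begin{equation}\label{eq:subadd}
c^{(s+1)}(x,z)\le c(x,x')+c^{(s)}(x',z),\qquad s\ge0.
\end{equation}
This is immediate for $s=0$. For $s\ge1$ it follows from the monotonicity and convexity of $\varphi$, because
\[
\frac{d(x,z)}{s+1}\le\frac1{s+1}\,d(x,x')+\frac s{s+1}\cdot\frac{d(x',z)}s.
\]
Taking $x'=x$ shows that $c^{(s)}$ is nonincreasing in $s$.

For $s\ge0$ and $\theta\in\R^K$, define
\begin{align*}
h_s(x,\theta)&:=\max_{z\in\X}\big\{\ip\theta{f(z)}-\tfrac12c^{(s)}(x,z)\big\},\\
h_{-s}(x,\theta)&:=\min_{z\in\X}\big\{\ip\theta{f(z)}+\tfrac12c^{(s)}(x,z)\big\}.
\end{align*}
The two formulas agree when $s=0$. The extrema are attained, since $f$ is bounded and continuous and $c^{(s)}(x,\cdot)$ has compact sublevel sets. Comparison with $z=x$ gives
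\begin{equation}\label{eq:range}
0\le h_s(x,\theta)\le k\qquad\text{for all }s\in\mathbb Z\text{ and }\theta\in[0,1]^K.
\end{equation}
For each $s\in\mathbb Z$, let $z_s(x,\theta)$ be a Borel choice of optimizer, and set
\[
u^s(x):=\int_{[0,1]^K}f\big(z_s(x,\theta)\big)\,d\theta.
\]
Each $u^s$ is a classifier. So is
\begin{equation}\label{eq:g}
g:=\frac1N\sum_{s\in I_{N-1}}u^s,
\end{equation}
where $I_0:=\{0\}$. Let $Q_f(x,\cdot)$ be the law of $z_s(x,\theta)$ for independent uniform $s\in I_N$ and $\theta\in[0,1]^K$. When $c=c_\veps$, this is the noise of \textbf{Theorem} \ref{thm:Pointwise}. By construction,
\begin{equation}\label{eq:Qf}
\int f(z)\,Q_f(x,dz)=\frac1{N+1}\sum_{s\in I_N}u^s(x).
\end{equation}

The optimizers may depend on $x$ in a very irregular way. The next two lemmas show that the optimal values are stable, and that they determine $u^s$.

\begin{lemma}\label{lem:Interlace}
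For all $s\in\mathbb Z$, $x,x'\in\X$ and $\theta\in\R^K$,
\[
h_{s-1}(x,\theta)-\tfrac12c(x,x')\le h_s(x',\theta)\le h_{s+1}(x,\theta)+\tfrac12c(x,x').
\]
\end{lemma}

\begin{proof}
The first inequality is the second one with $s$ replaced by $s-1$ and with $x,x'$ exchanged. We prove the second.

If $s\ge0$, take $z=z_s(x',\theta)$. By \eqref{eq:subadd},
\[
h_{s+1}(x,\theta)\ge\ip\theta{f(z)}-\tfrac12c^{(s+1)}(x,z)\ge h_s(x',\theta)-\tfrac12c(x,x').
\]
If $s=-j-1$ with $j\ge0$, take $z=z_{-j}(x,\theta)$. By \eqref{eq:subadd} with $x$ and $x'$ exchanged,
\[
h_{-j-1}(x',\theta)\le\ip\theta{f(z)}+\tfrac12c^{(j+1)}(x',z)\le h_{-j}(x,\theta)+\tfrac12c(x,x').\qedhere
\]
\end{proof}

Let $a_i^s(x)$ and $b_i^s(x)$ be the averages of $h_s(x,\cdot)$ over the faces $\{\theta_i=1\}$ and $\{\theta_i=0\}$ of the cube $[0,1]^K$, respectively.

\begin{lemma}\label{lem:Faces}
We have $u_i^s(x)=a_i^s(x)-b_i^s(x)$ for all $s$, $i$ and $x$.
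\end{lemma}

\begin{proof}
The function $h_s(x,\cdot)$ is a maximum or a minimum of affine functions with slopes in $\U$. It is therefore Lipschitz, and differentiable almost everywhere. The affine function indexed by $z_s(x,\theta)$ touches it at $\theta$ from one side. Hence $\nabla_\theta h_s(x,\theta)=f(z_s(x,\theta))$ at each point of differentiability. Integrate the $i$-th coordinate of this identity over the cube, first in the variable $\theta_i$.
\end{proof}

\begin{proposition}\label{prop:Key}
For all $x,x'\in\X$ and $i\in[K]$,
\begin{equation}\label{eq:Key}
N\big(1-g_i(x')-c(x,x')\big)\le(N+1)\int\big(1-f_i(z)\big)\,Q_f(x,dz)+k-1.
\end{equation}
\end{proposition}

\begin{proof}
Average the lower bound of \textbf{Lemma} \ref{lem:Interlace} over the face $\{\theta_i=1\}$, and its upper bound over the face $\{\theta_i=0\}$. By \textbf{Lemma} \ref{lem:Faces},
\[
u_i^s(x')+c(x,x')\ge a_i^{s-1}(x)-b_i^{s+1}(x).
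\]
As $s$ runs through $I_{N-1}$, the index $s-1$ runs through $I_N\setminus\{N\}$, and the index $s+1$ runs through $I_N\setminus\{-N\}$. Summing over $s$ gives
\begin{align*}
N\big(g_i(x')+c(x,x')\big)&\ge\sum_{s\in I_N}\big(a_i^s(x)-b_i^s(x)\big)-a_i^N(x)+b_i^{-N}(x)\\
&\ge\sum_{s\in I_N}u_i^s(x)-k.
\end{align*}
The last step uses \textbf{Lemma} \ref{lem:Faces} at the point $x$, together with \eqref{eq:range}. In view of \eqref{eq:Qf}, this is \eqref{eq:Key}.
\end{proof}

Given any attack of finite cost, we may integrate \eqref{eq:Key} against $Q_i(x,dx')\,d\mu_i(x)$ and sum over $i$. Since $g$ does not depend on the attack, we obtain for every $\mu$
\begin{equation}\label{eq:Integrated}
N\,R^*(c)\le(N+1)\,R(f,\mu Q_f)+k-1.
\end{equation}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:Pointwise}]
Take $c=c_\veps$ and $k=1$ in \eqref{eq:Key} and \eqref{eq:Integrated}.
\end{proof}

For penalized costs we also need to know that $Q_f$ is cheap when the risk of $f$ is small.

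\begin{lemma}\label{lem:Cheap}
For the $0$-$1$ loss and every $\mu$,
\[
C_{c^{(N)}}(Q_f)\le2R(f,\mu)+2R(f,\mu Q_f).
\]
\end{lemma}

\begin{proof}
Let $s\in I_N$, $\theta\in[0,1]^K$ and $z=z_s(x,\theta)$. Since $z$ does at least as well as $x$ in the definition of $h_s$,
\[
\tfrac12c^{(N)}(x,z)\le\tfrac12c^{(|s|)}(x,z)\le\big|\ip\theta{f(z)-f(x)}\big|.
\]
For $u\in\Delta_K$ and any $i$ we have $|\ip\theta u-\theta_i|\le1-u_i$. The right side is thus at most $(1-f_i(x))+(1-f_i(z))$ for every $i$. Average over $s$ and $\theta$, integrate against $\mu_i$, and sum over $i$.
\end{proof}

\section{Proof of Theorem \ref{thm:Main}}\label{sec:Proof}

We prove parts (i) and (iii) here. Part (ii) is proved in section \ref{sec:Binary}.

\subsection{Removing the dependence on the classifier}
The following minimax statement is of a standard type. Its last assertion has counterparts in \cite{GJK,GG}.

\begin{lemma}\label{lem:Minimax}
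For every loss and every cost satisfying \textbf{Assumption} \ref{as:cost}, the supremum defining $R^\circ(c)$ is attained, and
\[
R^\circ(c)=\inf_{f\ \mathrm{continuous}}\ \sup_Q\big\{R(f,\mu Q)-C_c(Q)\big\}.
\]
Moreover, there is an attack of range $\veps$ with $R(\widetilde\mu)=R^*(\veps)$.
\end{lemma}

\begin{proof}
Identify a noise $Q$ with the measure $\pi(dx,dz)=Q(x,dz)\,dm(x)$. A noise of cost greater than $1$ has negative value, and so does worse than the identity kernel. We may therefore restrict both suprema to the convex set $\Pi$ of probability measures with first marginal $m$ and $\int c\,d\pi\le1$.

The set $\Pi$ is weakly closed because $c$ is lower semicontinuous. It is tight because $m$ is tight, $\varphi$ tends to infinity, and closed balls are compact. Hence it is weakly compact. For continuous $f$, consider
\[
\Phi(f,\pi):=\int\big(1-\ip{\eta(x)}{f(z)}\big)\,d\pi-\int c\,d\pi .
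\]
Approximating $\eta$ in $L^1(m)$ by bounded continuous functions exhibits the first integral as a uniform limit of continuous functions on $\Pi$. Thus $\Phi$ is upper semicontinuous in $\pi$. It is also affine in each variable. Fan's theorem \cite{Fan} allows the exchange of extrema for a function that is concave and upper semicontinuous on a compact convex set, and convex in the other variable. It gives
\[
\max_{\pi\in\Pi}\ \inf_{f\text{ continuous}}\Phi(f,\pi)=\inf_{f\text{ continuous}}\ \max_{\pi\in\Pi}\Phi(f,\pi).
\]

The inner infimum on the left equals $R(\mu Q)-C_c(Q)$. Indeed, a Borel classifier is a limit in $L^1(mQ)$ of continuous maps into $\R^K$, and these may be composed with the Euclidean projection onto $\U$. This proves the first two assertions.

For the last one, apply the same argument to tuples $(\pi_1,\dots,\pi_K)$, where $\pi_i$ has first marginal $\mu_i$ and is carried by $\{d\le\veps\}$. It yields an attack with
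\[
R(\widetilde\mu)=\inf_{f\text{ continuous}}\ \sup_{\text{attacks of range }\veps}R(f,\cdot)\ge R^*(\veps).
\]
The reverse inequality holds for every attack of range $\veps$.
\end{proof}

\subsection{Theorem \ref{thm:Main}: upper bounds}
Let $c=c_\veps$, so that $Q_f$ has range $N\veps$. In \eqref{eq:Integrated}, bound $R(f,\mu Q_f)$ by the supremum of $R(f,\mu Q)$ over all noises of that range, and then take the infimum over continuous $f$. By \textbf{Lemma} \ref{lem:Minimax}, every loss of size at most $k$ satisfies
\begin{equation}\label{eq:Generalk}
N\,R^*(\veps)\le(N+1)\,R^\circ(N\veps)+k-1.
\end{equation}
The case $k=1$ is part (i).

For part (iii), note that $c'\le\varphi(d/N)/10=c^{(N)}/(10N)$ by convexity. Fix a continuous $f$, construct $Q_f$ from the cost $c$, and put
\[
V:=\sup_Q\big\{R(f,\mu Q)-C_{c'}(Q)\big\}.
\]
The identity kernel shows that $R(f,\mu)\le V$. The kernel $Q_f$ and \textbf{Lemma} \ref{lem:Cheap} then show that
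\[
R(f,\mu Q_f)\le V+\frac{V+R(f,\mu Q_f)}{5N},
\qquad\text{that is,}\qquad
R(f,\mu Q_f)\le\frac{5N+1}{5N-1}\,V.
\]
Since $(N+1)(5N+1)\le(N+2)(5N-1)$ for $N\ge1$, inequality \eqref{eq:Integrated} gives $NR^*(c)\le(N+2)V$. By \textbf{Lemma} \ref{lem:Minimax}, the infimum of $V$ over $f$ is $R^\circ(c')$. This proves (iii).

\subsection{Symmetric noise and partitions}

\begin{proof}[Proof of \textbf{Corollary} \ref{cor:Geometry}]
Let $Q$ attain $R^\circ(N\veps)$. After a change on an $m$-null set, $Q(x,\cdot)$ is carried by $\overline B(x,N\veps)$ for every $x$.

(i) Let $Z\sim Q(X,\cdot)$, and draw $X'$ afresh from the conditional law of $X$ given $Z$. Then $X$ and $X'$ are independent and identically distributed given $Z$, so they are exchangeable and $d(X,X')\le2N\veps$ almost surely. The law of $X'$ given $X$ is a noise. By \eqref{eq:garbling}, its Bayes risk is at least $R^\circ(N\veps)$. Now apply \textbf{Theorem} \ref{thm:Main}(i).

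(ii) Given a partition admissible for $R^{\mathrm{part}}(\veps)$, send each cell to the center of a ball of radius $\veps$ containing it. After this noise, any classifier makes the same prediction on the whole cell. Hence $R^{\mathrm{part}}(\veps)\le R^\circ(\veps)\le R^*(\veps)$.

It remains to show that $R(\mu Q)\le R^{\mathrm{part}}(r)$. Fix $\delta>0$ and a compact set $L$ with $m(\X\setminus L)\le\delta$. Let $y_1,\dots,y_J$ be an $(r-N\veps)$-net of the closed $N\veps$-neighborhood of $L$. Let $V_1,\dots,V_J$ be the associated Voronoi partition of $\X$, and put $w_j(x):=Q(x,V_j)$. If $x\in L$ and $w_j(x)>0$, then $d(x,y_j)\le r$.

By the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}, a finite measurable partition of unity can be replaced by the indicators of a measurable partition without changing its integrals against finitely many nonatomic finite measures. Apply it on each of the finitely many subsets of $L$ on which $\{j:w_j(x)>0\}$ is constant. We obtain a partition $E_1,\dots,E_J$ of $L$ with
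\[
E_j\subset\overline B(y_j,r),\qquad\mu_i(E_j)=\int_Lw_j\,d\mu_i\quad\text{for all }i,j.
\]
Consider the classifier that predicts on $V_j$ a label maximizing $\mu_i(E_j)$. Its risk under $\mu Q$ is at most $\delta+\sum_j(m(E_j)-\max_i\mu_i(E_j))$. Completing the partition by small cells in $\X\setminus L$ only adds nonnegative terms to this sum. Thus $R(\mu Q)\le\delta+R^{\mathrm{part}}(r)$, and we let $\delta\to0$.
\end{proof}

\section{General losses}\label{sec:Losses}

\subsection{Imitating an attack by a random walk}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:Walk}]
Write $n=2T+1$, and let $\widetilde m$ be the law of $\widetilde X$.

\textbf{Step 1:} As operators on functions, $S:L^2(\widetilde m)\to L^2(m)$ and $S^\dagger$ are adjoint contractions. Hence $P:=S^\dagger S$ is self-adjoint on $L^2(\widetilde m)$ with spectrum in $[0,1]$, and $Q^{(n)}=SP^T$.

Let $f$ be a classifier, and consider the classifier $U:=P^Tf$. We have
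\[
R(f,\mu Q^{(n)})=1-\E\big[(SU_Y)(X)\big],\qquad R(U,\widetilde\mu)=1-\E\big[U_Y(\widetilde X)\big].
\]
We use Jensen's inequality, bound the term of index $Y$ by the sum over all labels, and recall that $(SU_i)(X)=\E[U_i(\widetilde X)\mid X]$. This gives
\begin{align*}
\big|R(f,\mu Q^{(n)})-R(U,\widetilde\mu)\big|^2
&\le\sum_{i\in[K]}\E\big|U_i(\widetilde X)-(SU_i)(X)\big|^2\\
&=\sum_{i\in[K]}\big\langle f_i,P^{n-1}(I-P)f_i\big\rangle_{L^2(\widetilde m)}.
\end{align*}
For $0\le t\le1$ we have $nt^{n-1}(1-t)\le1-t^n\le1$. By the spectral theorem, the last sum is at most $\frac1n\int|f|^2\,d\widetilde m\le k/n$. Since $R(U,\widetilde\mu)\ge R(\widetilde\mu)$, the first assertion follows.

\textbf{Step 2:} We use the decomposition into a forward and a backward martingale, as in \cite{NPSS}. If $j\ge2$ is even, both $(Z_j,Z_{j+1})$ and $(Z_j,Z_{j-1})$ have the law of $(X,\widetilde X)$, and so does $(Z_0,Z_1)$. In particular, all steps have length at most $\veps$. Put $w(x):=\int z\,S(x,dz)$. With sums over $j=2,4,\dots,2T$,
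\[
Z_n-Z_1=\sum_j\big(Z_{j+1}-w(Z_j)\big)-\sum_j\big(Z_{j-1}-w(Z_j)\big).
\]
By the Markov property, the terms of the first sum are martingale differences. So are those of the second, when read in reverse order. Each term has norm at most $2\veps$.

Martingale differences $\xi_j$ in $(\R^D,\|\cdot\|_p)$ satisfy
\[
\E\Big\|\sum_j\xi_j\Big\|_p^q\le C_p\sum_j\E\|\xi_j\|_p^q,
\]
with $C_p=2$ for $1\le p\le2$, by \cite{vBE} applied to each coordinate, and with $C_p=p-1$ for $2\le p<\infty$, by \cite{Pinelis}. In both cases $C_pT\le pn$. Minkowski's inequality now gives
\[
\big(\E\|Z_n-Z_0\|_p^q\big)^{1/q}\le\veps+4\veps(pn)^{1/q}\le5\veps(pn)^{1/q}.\qedhere
\]
\end{proof}

\subsection{Euclidean smoothing}\label{sec:Euclid}
To obtain the exact dependence on $\alpha$ for $p=2$, we choose a smoothing distribution at each point by solving a convex problem.

\begin{proposition}\label{prop:Euclid}
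Let the loss have size at most $k$, let $f:\R^D\to\U$ be continuous, and let $r>0$. There are probability measures $\nu_x$ carried by the Euclidean balls $\overline B(x,r)$ such that $u(x):=\int f\,d\nu_x$ satisfies
\[
|u(x)-u(x')|\le\frac{3\sqrt k}r\,|x-x'|\qquad\text{for all }x,x'\in\R^D.
\]
\end{proposition}

\begin{proof}
Put $\rho:=r/3$. For a probability measure $\nu$ on $\R^D$ with finite second moment, write $u_\nu:=\int f\,d\nu$ and $b_\nu:=\int z\,d\nu(z)$, and define
\[
J_x(\nu):=\frac{|u_\nu|^2}k+\frac1{\rho^2}\Big(\int|z-x|^2\,d\nu(z)+|b_\nu-x|^2\Big).
\]
A minimizing sequence has bounded second moments. It thus has a weakly convergent subsequence along which $u_\nu$ and $b_\nu$ converge to the values for the limit. The second moment is lower semicontinuous, so $J_x$ has a minimizer $\nu_x$.

\textbf{Step 1:} We bound the support of $\nu=\nu_x$. Since $J_x(\nu)\le J_x(\delta_x)\le1$, we have $|b_\nu-x|\le\rho$. Let
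\[
\psi(z):=\frac2k\ip{u_\nu}{f(z)}+\frac1{\rho^2}\big(|z-x|^2+2\ip{b_\nu-x}{z-x}\big).
\]
Differentiating $J_x$ along the segment from $\nu$ to $\delta_z$ gives $\psi(z)\ge\int\psi\,d\nu$ for every $z$. Hence $\nu$-almost every $z$ minimizes $\psi$, and in particular satisfies $\psi(z)\le\psi(x)\le2$. The first term of $\psi$ is nonnegative, so $t:=|z-x|/\rho$ satisfies $t^2-2t\le2$. Thus $t<3$.

\textbf{Step 2:} Let $\nu=\nu_x$ and $\nu'=\nu_{x'}$, and put $\Delta u:=u_{\nu'}-u_\nu$ and $\Delta b:=b_{\nu'}-b_\nu$. On the segment from $\nu$ to $\nu'$, the functional $J_x$ is a quadratic polynomial with nonnegative derivative at $\nu$. Therefore
\[
J_x(\nu')-J_x(\nu)\ge\frac{|\Delta u|^2}k+\frac{|\Delta b|^2}{\rho^2}.
\]
The same lower bound holds for $J_{x'}(\nu)-J_{x'}(\nu')$. The only term of $J_x(\nu)$ that involves both $x$ and $\nu$ is $-4\ip{b_\nu}x/\rho^2$. The two differences therefore add up to $4\ip{\Delta b}{x'-x}/\rho^2$, and we conclude that
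\[
\frac{|\Delta u|^2}k\le\frac{2\ip{\Delta b}{x'-x}-|\Delta b|^2}{\rho^2}\le\frac{|x'-x|^2}{\rho^2}.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:Rates}: upper bounds}
We begin with (ii). Take $N=\lfloor\alpha\rfloor\ge\alpha/2$ in \eqref{eq:Generalk}. Since $R^\circ\le1$, in any metric space we have
\[
R^*(\veps)-R^\circ(\alpha\veps)\le R^*(\veps)-R^\circ(N\veps)\le\frac kN\le\frac{2k}\alpha.
\]
This settles $p=1$ and $p=\infty$.

For $p=2$, apply \textbf{Proposition} \ref{prop:Euclid} to a continuous classifier $f$, with $r=\alpha\veps$. The Lipschitz bound gives $R^*(\veps)\le R(u,\mu)+3\sqrt k/\alpha$. Since $u(x)$ is an average of $f$ over $\overline B(x,r)$,
\[
R(u,\mu)\le\int\max_{z\in\overline B(x,r)}\big(1-\ip{\eta(x)}{f(z)}\big)\,dm(x).
\]
A Borel choice of maximizer defines a noise $Q$ of range $r$ for which the right side equals $R(f,\mu Q)$. Taking the infimum over $f$ and using \textbf{Lemma} \ref{lem:Minimax} completes the proof of (ii).

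For (iii), take an attack of range $\veps$ with $R(\widetilde\mu)=R^*(\veps)$, and an odd integer $n$ with $4k/\delta^2\le n\le6k/\delta^2$. By \textbf{Theorem} \ref{thm:Walk} and Markov's inequality,
\[
R(\mu Q^{(n)})\ge R^*(\veps)-\frac\delta2,\qquad
\mathbb P\big(\|Z_n-X\|_p>\alpha\veps\big)\le pn\Big(\frac5\alpha\Big)^q\le\frac\delta2.
\]
Consider the noise that outputs $Z_n$ if $\|Z_n-X\|_p\le\alpha\veps$, and $X$ otherwise. It has range $\alpha\veps$, and the modification changes the risk of any classifier by at most $\delta/2$. Hence $R^\circ(\alpha\veps)\ge R^*(\veps)-\delta$.

\section{Examples}\label{sec:Examples}

\subsection{The binary case and the optimal constant}\label{sec:Binary}
We prove \textbf{Theorem} \ref{thm:Main}(ii). On the real line, let
\[
\mu_1:=\frac1{2N+2}\sum_{j=0}^N\delta_{2j\veps},\qquad
\mu_2:=\frac1{2N+2}\sum_{j=1}^{N+1}\delta_{2j\veps},
\]
and give mass zero to any other classes. Moving class $1$ to the right by $\veps$ and class $2$ to the left by $\veps$ makes the two measures equal. Hence $R^*(\veps)=1/2$.

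Now let $Q$ have range $r<(N+1)\veps$. Predict $1$ to the left of $(N+1)\veps$, and $2$ elsewhere. The two extreme atoms cannot cross this threshold and are classified correctly. At each of the $N$ interior atoms the two labels are equally likely, so half of the mass is misclassified wherever the noise sends it. The risk is therefore $N/(2N+2)$. This is also the Bayes risk of $\mu$ itself, and so
\[
R^\circ(r)=\frac N{2N+2}=\frac N{N+1}\,R^*(\veps).
\]

\begin{remark}
For two classes, the adversary solves a bipartite matching problem \cite{BCM,PJ}. In this example the coincident points form a matching of size $N$. The adversary enlarges it to size $N+1$ along one augmenting path, whose ends are too far apart for the noise to join them. This is the extremal case of the estimate in \cite{HK}. For $K\ge3$, problem \eqref{eq:barycenter} is a fractional covering problem on a hypergraph, and \textbf{Proposition} \ref{prop:Key} takes the place of the decomposition into paths.
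\end{remark}

\subsection{The top-$k$ loss on a cube}\label{sec:Cube}
We prove \textbf{Theorem} \ref{thm:Rates}(i). First we choose a linear map $A:\R^k\to\R^D$ such that
\begin{equation}\label{eq:A}
\|Ae_j\|_p=1\quad\text{for all }j,\qquad\|v\|_1\le k^{1-1/q}\|Av\|_p\quad\text{for all }v.
\end{equation}
For $p\le2$, the identity has these properties. For $p>2$, take $D=2^k$ and
\[
Av:=2^{-k/p}\big(\ip\zeta v\big)_{\zeta\in\{-1,1\}^k}.
\]
Then $\|Av\|_p\ge|v|\ge\|v\|_1/\sqrt k$ for finite $p$, and $\|Av\|_\infty=\|v\|_1$.

Put $t:=\min\{1,k^{1/q}/(6\alpha)\}$ and $\veps:=t/2$. The labels are the $2k$ pairs $(j,\sigma)\in[k]\times\{-1,1\}$, each with probability $1/(2k)$. Given the label $(j,\sigma)$, the input is $X=AV$, where $V$ has density $1+\sigma tv_j$ with respect to the uniform probability measure on $[-1,1]^k$. Unconditionally, $V$ is uniform.

An adversary who knows $(j,\sigma)$ can replace $v_j$ by $v_j+\sigma t(v_j^2-1)/2$. This increasing bijection of $[-1,1]$ has derivative $1+\sigma tv_j$, so it makes $V$ uniform. It moves $X$ by at most $\veps$. After this attack the input is independent of the label, and hence $R^*(\veps)\ge1/2$.

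Let $Z$ be the output of a noise of range $\alpha\veps$. Let $\widehat V$ be a Borel choice of minimizer of $\|Av-Z\|_p$ over $v\in[-1,1]^k$. Then $\|A(\widehat V-V)\|_p\le2\alpha\veps\le k^{1/q}/6$, and \eqref{eq:A} gives $\|\widehat V-V\|_1\le k/6$. The vector with coordinates $(1+\sigma\widehat V_j)/2$ is a top-$k$ prediction. Given $V$, the label has law $(1+\sigma tV_j)/(2k)$ and is independent of $\widehat V$. The accuracy of the prediction is therefore
\begin{equation}\label{eq:Accuracy}
\E\sum_{j,\sigma}\frac{1+\sigma tV_j}{2k}\cdot\frac{1+\sigma\widehat V_j}2
=\frac12+\frac t{2k}\E\ip V{\widehat V}
\ge\frac12+\frac t6-\frac t{2k}\E\|\widehat V-V\|_1.
\end{equation}
This is at least $1/2+t/12$. Thus $R^*(\veps)-R^\circ(\alpha\veps)\ge t/12$, as claimed.

\begin{remark}
The case $k=1$, on the real line, shows that the order $1/N$ in \textbf{Theorem} \ref{thm:Main}(iii) is optimal for each power cost $\varphi(s)=s^\beta/\tau$ with $\beta\ge1$. Take $t=1/(6\alpha)$, choose $\tau$ so that $\varphi(t/2)=t/24$, and let the noise pay $c'=\varphi(d/\alpha)$. The attack above gives $R^*(c)\ge1/2-t/24$.

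For the noise we have $|\widehat V-V|\le|Z-V|$. Moreover $ts/2-\varphi(s/\alpha)\le t/24$ for all $s\ge0$: this is clear for $s\le1/12$, and for larger $s$ convexity gives $\varphi(s/\alpha)\ge ts/2$. By \eqref{eq:Accuracy}, $R^\circ(c')\le1/2-t/6+t/24$. The gap is thus at least $1/(72\alpha)$. Other values of $\tau$ are reached by dilating the line.
\end{remark}

\section{Conclusions and future directions}\label{sec:Conclusions}

For the $0$-$1$ loss, knowing the label is worth exactly a factor $1+1/N$ in the worst case against noise with $N$ times the budget. For the top-$k$ loss it is worth a power of $k$ in the budget, with an exponent set by the norm. The dimension plays no role in either statement. We close with three questions.

First, the classifier-independent noise in \textbf{Theorem} \ref{thm:Main} comes from a minimax argument. The walk in \textbf{Theorem} \ref{thm:Walk} is explicit once an optimal attack is known, but our bound for it is additive and of order $N^{-1/2}$ in a general metric space. Can a noise with the optimal constant be sampled directly from a solution of the multimarginal problem of \cite{GJK}?

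Second, \textbf{Theorem} \ref{thm:Pointwise} shows that minimizing $R(f,\mu Q_f)$ is a form of adversarial training whose attacks need no labels. Both $Q_f$ and the smoothing $g$ require exact optimization over balls. It would be useful to know what remains of the guarantee when this step is carried out by a gradient method.

Finally, for $p\notin\{1,2,\infty\}$ we have found the exponent of $k$, but not the dependence on the error. We expect that $\Gamma_p(k,\alpha)$ is bounded by a multiple of $k^{1/q}/\alpha$, with a constant depending only on $p$.

\begin{thebibliography}{GTJKW24}

\bibitem[Bal92]{Ball} K. Ball, \emph{Markov chains, Riesz transforms and Lipschitz maps}, Geom. Funct. Anal. \textbf{2} (1992), 137--172.

\bibitem[BCM19]{BCM} A. N. Bhagoji, D. Cullina, and P. Mittal, \emph{Lower bounds on adversarial robustness from optimal transport}, NeurIPS, 2019.

\bibitem[BDMZ20]{BDMZ} A. Blum, T. Dick, N. Manoj, and H. Zhang, \emph{Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images}, J. Mach. Learn. Res. \textbf{21} (2020).

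\bibitem[BP73]{BP} L. D. Brown and R. Purves, \emph{Measurable selections of extrema}, Ann. Statist. \textbf{1} (1973), 902--912.

\bibitem[BWI16]{BWI} Y. O. Basciftci, Y. Wang, and P. Ishwar, \emph{On privacy-utility tradeoffs for constrained data release mechanisms}, Information Theory and Applications Workshop, 2016.

\bibitem[CRK19]{CRK} J. Cohen, E. Rosenfeld, and J. Z. Kolter, \emph{Certified adversarial robustness via randomized smoothing}, ICML, 2019.

\bibitem[Dai23]{Dai} S. Dai et al., \emph{Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker}, NeurIPS, 2023; arXiv:2302.10722.

\bibitem[DWW51]{DWW} A. Dvoretzky, A. Wald, and J. Wolfowitz, \emph{Relations among certain ranges of vector measures}, Pacific J. Math. \textbf{1} (1951), 59--74.

\bibitem[Fan53]{Fan} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A. \textbf{39} (1953), 42--47.

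\bibitem[FGCC19]{FGCC} N. Ford, J. Gilmer, N. Carlini, and E. D. Cubuk, \emph{Adversarial examples are a natural consequence of test error in noise}, ICML, 2019.

\bibitem[FMF16]{FMF} A. Fawzi, S.-M. Moosavi-Dezfooli, and P. Frossard, \emph{Robustness of classifiers: from adversarial to random noise}, NeurIPS, 2016.

\bibitem[FNW22]{FNW} N. S. Frank and J. Niles-Weed, \emph{Existence and minimax theorems for adversarial surrogate risks in binary classification}, arXiv:2206.09098.

\bibitem[GTGT25]{GG} C. A. Garc\'ia Trillos and N. Garc\'ia Trillos, \emph{Lower bounds on adversarial robustness for multiclass classification with general loss functions}, arXiv:2510.01969.

\bibitem[GTJK23a]{GJK} N. Garc\'ia Trillos, M. Jacobs, and J. Kim, \emph{The multimarginal optimal transport formulation of adversarial multiclass classification}, J. Mach. Learn. Res. \textbf{24} (2023); arXiv:2204.12676.

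\bibitem[GTJK23b]{GJK2} N. Garc\'ia Trillos, M. Jacobs, and J. Kim, \emph{On the existence of solutions to adversarial training in multiclass classification}, arXiv:2305.00075.

\bibitem[GTJKW24]{GJKW} N. Garc\'ia Trillos, M. Jacobs, J. Kim, and M. Werenski, \emph{An optimal transport approach for computing adversarial training lower bounds in multiclass classification}, arXiv:2401.09191.

\bibitem[HK73]{HK} J. E. Hopcroft and R. M. Karp, \emph{An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs}, SIAM J. Comput. \textbf{2} (1973), 225--231.

\bibitem[KGB17]{KGB} A. Kurakin, I. Goodfellow, and S. Bengio, \emph{Adversarial machine learning at scale}, ICLR, 2017.

\bibitem[KK26]{KK} J. Kim and D. Kwon, \emph{Statistical inference for adversarial training: central limit theorems via optimal transport}, arXiv:2609.22240.

\bibitem[KV05]{KV} A. Kalai and S. Vempala, \emph{Efficient algorithms for online decision problems}, J. Comput. System Sci. \textbf{71} (2005), 291--307.

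\bibitem[LL86]{LL} J.-M. Lasry and P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. \textbf{55} (1986), 257--266.

\bibitem[MMKI19]{MMKI} T. Miyato, S. Maeda, M. Koyama, and S. Ishii, \emph{Virtual adversarial training: a regularization method for supervised and semi-supervised learning}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{41} (2019), 1979--1993.

\bibitem[NPSS06]{NPSS} A. Naor, Y. Peres, O. Schramm, and S. Sheffield, \emph{Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces}, Duke Math. J. \textbf{134} (2006), 165--197.

\bibitem[Pin94]{Pinelis} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem[PJ21]{PJ} M. S. Pydi and V. Jog, \emph{Adversarial risk via optimal transport and optimal couplings}, IEEE Trans. Inform. Theory \textbf{67} (2021); arXiv:1912.02794.

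\bibitem[PY89]{PY} K. Przes{\l}awski and D. Yost, \emph{Continuity properties of selectors and Michael's theorem}, Michigan Math. J. \textbf{36} (1989), 113--134.

\bibitem[Sel20]{Sellke} M. Sellke, \emph{Chasing convex bodies optimally}, SODA, 2020.

\bibitem[TSE20]{TSE} Y. Tashiro, Y. Song, and S. Ermon, \emph{Diversity can be transferred: output diversification for white- and black-box attacks}, NeurIPS, 2020.

\bibitem[vBE65]{vBE} B. von Bahr and C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist. \textbf{36} (1965), 299--303.

\bibitem[ZYJ19]{TRADES} H. Zhang, Y. Yu, J. Jiao, E. P. Xing, L. El Ghaoui, and M. I. Jordan, \emph{Theoretically principled trade-off between robustness and accuracy}, ICML, 2019.

\end{thebibliography}

\end{document}
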